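\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Existence and Non-existence of Closed-Loop Memoryless Solutions of Scalar Linear-Quadratic Stochastic Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear-quadratic (LQ for short) stochastic Stackelberg game under adapted closed-loop memoryless information, where the state derivative of the leader's strategy is bounded by $K$. The maximum principle leads to a forward-backward Riccati system with a sign nonlinearity. Its solvability was left open by Bensoussan, Chen and Sethi and, for controlled diffusion, by Zhang and Zhang. We treat the one-dimensional game in the Brownian filtration, with constant nondegenerate coefficients and positive weights, in which the leader acts on the drift only.

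If the follower's control enters the diffusion, the Riccati system has no solution for any horizon and any $K$. Nevertheless the game always has a solution, which we construct from a quasilinear parabolic equation on the circle. If the follower's control does not enter the diffusion, then on every horizon the game has no solution when $K$ is large. In this second case we also give a necessary and sufficient condition for solvability of the Riccati system. Under a bound on the follower's terminal weight, we find the exact range of $K$ for which it is solvable on all horizons; in that range it yields the unique solution of the game.
\end{abstract}

\section{Introduction}

In the model of von Stackelberg \cite{S}, a leader commits to a strategy and a follower responds optimally. In a differential game the leader's power depends on what her strategy may use. Under the \emph{adapted closed-loop memoryless} (ACLM for short) pattern she announces a random field $u(t,x)$. Its derivative $\partial u/\partial x$ acts as a threat, because it tells the follower how she will react if he moves the state. This derivative enters the follower's adjoint equation, a backward stochastic differential equation (BSDE for short). It makes the leader's problem non-convex even for LQ data.

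Let us recall the closest work. For deterministic games, Papavassilopoulos and Cruz \cite{PC} reduced the leader's problem to one over affine strategies; see also Ba\c{s}ar and Olsder \cite{BO} and Jungers et al.\ \cite{JTA}. Yong \cite{Y} studied the stochastic open-loop LQ game. Bensoussan et al.\ \cite{BCS} proved the stochastic ACLM maximum principle. For the one-dimensional LQ game with $|\partial u/\partial x|\le K$, they derived a forward-backward Riccati system and posed its solvability as an open problem. Zhang and Zhang \cite{ZZ} extended the system to controlled diffusion and listed its existence and uniqueness as their first open question. Both papers give necessary conditions for the ACLM game, and neither decides whether a solution exists. Hern\'andez et al.\ \cite{HHHP} solve an ACLM example with payoffs linear in the state, but their general theory concerns another information pattern. L\"u et al.\ \cite{LMW} describe the well-posedness of the ACLM Hamiltonian system as largely unresolved, and study a time-consistent notion of solution instead.

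We answer these questions for the scalar state equation
\[
\dd x=(Ax+B_1u+B_2v)\,\dd t+(Cx+D_2v)\,\dd W .
\]
We assume constant coefficients, positive weights $Q_i,R_i,\Phi_i$, and that $B_1$, $B_2+CD_2$ and $x(0)$ are nonzero. Control values are unconstrained and strategies are adapted to $W$. This is the game of \cite[Section 3.2]{ZZ} with $D_1=0$; for $D_2=0$ it is the constant-coefficient case of \cite[Section 5.2]{BCS}. Our results are as follows.

\begin{itemize}
\item Let $D_2\ne0$. For every horizon $T$ and every $K$, the Riccati system has \emph{no} solution (Theorem \ref{t1}), but the game \emph{has} an ACLM solution (Theorem \ref{t2}). Both facts have one cause: the noise rotates a vector built from the state and the leader's multiplier. This rules out the Riccati substitution, and it makes the equation that replaces it parabolic.

\item Let $D_2=0$ and $k=K|B_1|$. The Riccati system has at most one solution, and it has one exactly when the state of an explicit linear system does not vanish. If $k\Phi_2\le Q_2$, it is solvable on every horizon if and only if
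\[
k\,(2A+C^2+2k)\le B_2^2Q_2/R_2,
\]
and then it gives the unique ACLM solution (Theorem \ref{t3}).

\item Let $D_2=0$. For every $T$ and all sufficiently large $K$, the game has \emph{no} ACLM solution (Theorem \ref{t4}). The leader would gain by withdrawing her threat at random, yet we show that an optimal plan in the Brownian filtration cannot randomize in this way.
\end{itemize}

Several ideas are borrowed. Treating a backward variable as a forward state with a terminal target is standard in contract theory \cite{CZ,HHHP}. Passing to its multiplier is the dual method of Marcet and Marimon \cite{MM} and Pavoni et al.\ \cite{PSM}. The link between randomization and existence is studied for contracts by Kr\v{s}ek and Possama\"{\i} \cite{KP}.

Section \ref{s2} formulates the game and gives two basic estimates. Section \ref{s3} proves the four theorems, and Section \ref{s4} lists what remains open. Two technical lemmas are proved in the Appendix.

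\section{Preliminaries}\label{s2}

Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $\{\mathcal F_t\}$, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The space of progressively measurable, square integrable processes on $[0,T]$ is denoted by $\mathcal M^2$. The letters $M,\delta$ stand for positive constants which depend only on the data of the game and may change from line to line.

We often use the following formula. If $\lambda$ is bounded and $\dd Y=-(\lambda Y+\psi)\dd t+\dd(\text{martingale})$, then
\begin{equation}\label{lin}
Y(t)=\E_t\Big[\Lambda(t,T)Y(T)+\int_t^T\Lambda(t,s)\psi(s)\,\dd s\Big],
\end{equation}
where $\partial_s\Lambda=\Lambda\lambda(s)$ and $\Lambda(t,t)=I$. We call $\lambda Y+\psi$ the driver. For systems, $\Lambda$ has nonnegative entries whenever the off-diagonal entries of $\lambda$ are nonnegative.

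\subsection{ACLM information structure}

Fix $T,K>0$. The state and the costs are
\begin{align*}
\dd x&=[Ax+B_1u(t,x)+B_2v]\,\dd t+[Cx+D_2v]\,\dd W,\qquad x(0)=x_0,\\
\mathcal J_1(u,v)&=\frac12\E\Big[\int_0^T\big(Q_1x^2+R_1u(t,x)^2\big)\dd t+\Phi_1x(T)^2\Big],\\
\mathcal J_2(u,v)&=\frac12\E\Big[\int_0^T\big(Q_2x^2+R_2v^2\big)\dd t+\Phi_2x(T)^2\Big].
\end{align*}
The following assumption is in force throughout.
\begin{description}
\item[(H)] All coefficients are real constants, $Q_i,R_i,\Phi_i>0$ for $i=1,2$, and $B_1$, $B_2+CD_2$, $x_0$ are nonzero.
\end{description}
The leader chooses a progressively measurable field $u(t,y)$ which is $C^1$ in $y$, with $|\partial_yu|\le K$ and $u(\cdot,0)\in\mathcal M^2$. The follower chooses $v\in\mathcal M^2$; once $u$ is fixed, a feedback strategy of his merely generates such a process. A pair $(u,v)$ is \emph{rational} if $v$ minimizes $\mathcal J_2(u,\cdot)$.

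\medskip\noindent\textbf{Problem (ACLM)} Minimize $\mathcal J_1$ over all rational pairs.\medskip

A minimizer is called an \emph{ACLM solution}. We identify solutions that generate the same processes $x(t)$, $u(t,x(t))$ and $v(t)$.

We may remove $C$. Put $\Gamma(t)=x_0\exp(CW(t)-C^2t)$, and replace $x$, $v$, $u(t,y)$ by $x/\Gamma$, $v/\Gamma$, $u(t,\Gamma y)/\Gamma$. Replace $\mathbb P$ by the measure with density $x_0^{-2}\Gamma(T)^2$, and $W(t)$ by $W(t)-2Ct$. By the formulas of It\^o and Girsanov, this gives the same game with costs divided by $x_0^2$ and
\begin{equation}\label{norm}
(A,B_2,C,x_0)\quad\text{replaced by}\quad (A+\tfrac12C^2,\ B_2+CD_2,\ 0,\ 1).
\end{equation}
The adjoint processes $p,p_1,\chi$ below are also divided by $\Gamma$, so their ratios to $x$ are unchanged. \emph{From now on $C=0$ and $x_0=1$.} Set
\[
S_i=\frac{B_i^2}{R_i}>0,\qquad \tau=\frac{B_2D_2}{R_2},\qquad \rho=\frac{D_2^2}{R_2},\qquad k=K|B_1| .
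\]

A \emph{gain} is a progressively measurable process $g$ with $|g|\le k$. We write $\mathcal G_t$ for the gains on $[t,T]$ adapted to the increments of $W$ after $t$. A \emph{path} $z=(g,u,q,x,p)$ on $[t,T]$ consists of a gain, square integrable processes $u,q$, and a square integrable solution of
\begin{equation}\label{path}
\left\{\begin{array}{l}
\dd x=(Ax+B_1u-S_2p-\tau q)\,\dd t-(\tau p+\rho q)\,\dd W,\\[2pt]
\dd p=-[(A+g)p+Q_2x]\,\dd t+q\,\dd W .
\end{array}\right.
\end{equation}
It is \emph{feasible} if $p(T)=\Phi_2x(T)$. A \emph{plan} is a feasible path on $[0,T]$ with $x(0)=1$. Put
\[
J_t(z)=\frac12\E_t\Big[\int_t^T(Q_1x^2+R_1u^2)\,\dd s+\Phi_1x(T)^2\Big].
\]
The next reduction is that of \cite{PC,BCS,ZZ}.

\begin{proposition}\label{red}
Every rational pair generates a plan with the same cost. Every plan is generated by the affine strategy
\begin{equation}\label{aff}
(t,y)\mapsto u(t)+B_1^{-1}g(t)\,(y-x(t)),
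\end{equation}
to which $v=-R_2^{-1}(B_2p+D_2q)$ is the unique best response. Thus Problem (ACLM) is equivalent to minimizing $J_0$ over plans.
\end{proposition}

\paragraph{Proof.}
Given $(u,v)$, put $g=B_1\partial_yu(t,x(t))$ and solve the BSDE in \eqref{path} with $p(T)=\Phi_2x(T)$. The G\^ateaux derivative of $\mathcal J_2(u,\cdot)$ at $v$ is $R_2v+B_2p+D_2q$. It vanishes for a rational pair, and this gives \eqref{path}. Under \eqref{aff} the functional $\mathcal J_2$ is strictly convex in $v$, so its critical point is its unique minimizer. \hfill$\Box$

\medskip In particular, nothing changes if one admits only strategies with a unique best response.

\subsection{The Hamiltonian system and the Riccati system}

For a gain $g$, a solution of the system $(\mathrm H_g)$ is a plan with gain $g$, together with $\chi,p_1,q_1\in\mathcal M^2$, such that $u=-R_1^{-1}B_1p_1$ and
\begin{equation}\label{ham}
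\left\{\begin{array}{l}
\dd\chi=[(A+g)\chi+S_2p_1+\tau q_1]\,\dd t+(\tau p_1+\rho q_1)\,\dd W,\\[2pt]
\dd p_1=-[Ap_1+Q_1x-Q_2\chi]\,\dd t+q_1\,\dd W,\\[2pt]
\chi(0)=0,\qquad p_1(T)=\Phi_1x(T)-\Phi_2\chi(T).
\end{array}\right.
\end{equation}
The maximum principle of \cite{BCS,ZZ} adds the relation $g=k\sgn(\chi p)$; our $(p,q)$ is their $(p_2,q_2)$. Following them, substitute $(\chi,p_1,p,q_1,q)=(\alpha,\beta,\gamma,\Delta_1,\Delta_2)\,x$, where $\dd x=x(\mu\,\dd t+\sigma\,\dd W)$. It\^o's formula gives the Riccati system
\begin{equation}\tag{R}
\left\{\begin{array}{l}
\dd\alpha=[(A+g-\mu)\alpha+S_2\beta+\tau\Delta_1-\sigma\alpha_2]\,\dd t+\alpha_2\,\dd W,\\[2pt]
\dd\beta=-[(A+\mu)\beta+\sigma\beta_2+Q_1-Q_2\alpha]\,\dd t+\beta_2\,\dd W,\\[2pt]
\dd\gamma=-[(A+g+\mu)\gamma+\sigma\gamma_2+Q_2]\,\dd t+\gamma_2\,\dd W,\\[2pt]
\alpha(0)=0,\quad \beta(T)=\Phi_1-\Phi_2\alpha(T),\quad\gamma(T)=\Phi_2,
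\end{array}\right.
\end{equation}
where
\begin{gather*}
g=k\sgn(\alpha\gamma),\qquad \mu=A-S_1\beta-S_2\gamma-\tau\Delta_2,\qquad \sigma=-\tau\gamma-\rho\Delta_2,\\
\Delta_1=\beta_2+\sigma\beta,\qquad\Delta_2=\gamma_2+\sigma\gamma,\qquad \alpha_2=\tau\beta+\rho\Delta_1-\sigma\alpha .
\end{gather*}
(We have recomputed the system, since the version in \cite{ZZ} contains a few misprints.) For a solution we require that $\int_0^T(|\mu|+\sigma^2)\dd t<\infty$ a.s., and that $x,\chi,p_1,p,q_1,q\in\mathcal M^2$. Thus \emph{solutions of (R) correspond to solutions of $(\mathrm H_g)$ with $g=k\sgn(\chi p)$ and $x>0$ on $[0,T]$.}

\begin{lemma}\label{dual}
Let $z,\chi,p_1$ solve $(\mathrm H_g)$ and let $z'$ be a feasible path on $[t,T]$ with gain $g'$. Then
\begin{equation}\label{d1}
(p_1x'+\chi p')(t)=\E_t\Big[\int_t^T\!\big(Q_1xx'+R_1uu'-(g-g')\chi p'\big)\dd s+\Phi_1x(T)x'(T)\Big].
\end{equation}
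In particular $xp_1+\chi p=2J_t(z)$ at time $t$. If $z'$ is a plan, then
\begin{equation}\label{d2}
J_0(z')-J_0(z)=J_0(z'-z)+\E\int_0^T(g-g')\chi p'\,\dd t,
\end{equation}
where $J_0(z'-z)$ is evaluated at $(x'-x,u'-u)$.
\end{lemma}

\paragraph{Proof.}
The drift of $p_1x'+\chi p'$ is $(g-g')\chi p'-Q_1xx'-R_1uu'$, and its terminal value is $\Phi_1x(T)x'(T)$. This proves \eqref{d1}. For every plan $z'$, the left side at $t=0$ equals $p_1(0)=2J_0(z)$. Expanding $J_0(z'-z)$ gives \eqref{d2}. \hfill$\Box$

\medskip For $0<\varepsilon\le1$ put $J_t^\varepsilon(z)=J_t(z)+\frac1{2\varepsilon}\E_t|p(T)-\Phi_2x(T)|^2$.

\begin{lemma}\label{two}
\emph{(a)} Every path on $[t,T]$ satisfies $J_t^\varepsilon(z)\ge\delta(x(t)^2+p(t)^2)$.

\emph{(b)} Fix a gain and an initial point $(x(t),p(t))\in\mathbb R^2$ of length one. There is a path with $J^\varepsilon_t\le M/\varepsilon$. If $t<T$, there is a feasible path with $J_t\le M/(T-t)$.
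\end{lemma}

\paragraph{Proof.}
(a) We have $\E_t\,p(T)^2\le MJ_t^\varepsilon$. The standard BSDE estimate therefore gives $\E_t[\sup p^2+\int_t^Tq^2\dd s]\le MJ^\varepsilon_t$. The bound on $x(t)$ follows by taking $\E_t$ in the first equation of \eqref{path}.

(b) For the first path take $u=q=0$. For the second put $e=p-\Phi_2x$. The choice $q=-\Phi_2\tau p/(1+\rho\Phi_2)$ removes the martingale part of $e$. Since $\Phi_2B_1\neq0$, we can choose $u$, affine in $(x,p)$, so that $e$ has the constant drift $-e(t)/(T-t)$. Then $e(T)=0$ and $|e|\le M$. Substituting $x=(p-e)/\Phi_2$ in the equation for $p$ gives $\E_t\sup(x^2+p^2)\le M$. Hence $\E_t\int_t^Tu^2\dd s\le M/(T-t)$. \hfill$\Box$

\section{Solvability of the linear quadratic game}\label{s3}

\subsection{The case of controlled diffusion}

In this subsection $D_2\ne0$, so $\tau\ne0$. Introduce
\begin{equation}\label{xi}
\xi=x+\rho p,\qquad\eta=\chi-\rho p_1,\qquad \Xi=(\xi,\eta)=r(\cos\vartheta,\sin\vartheta).
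\end{equation}
Along $(\mathrm H_g)$ the diffusion coefficient of $\Xi$ is $\tau(-p,p_1)$, which contains neither $q$ nor $q_1$. The diffusion coefficient of the angle is therefore
\begin{equation}\label{ang}
\mathsf s=\tau\,\frac{\xi p_1+\eta p}{r^2}=\tau\,\frac{xp_1+\chi p}{r^2}=\frac{2\tau J_t(z)}{r^2}.
\end{equation}
So the angle diffuses as long as the leader has a cost left to pay.

\begin{theorem}\label{t1}
Assume \emph{(H)} and $D_2\ne0$. Then \emph{(R)} has no solution, for any $T,K>0$.
\end{theorem}

\paragraph{Proof.}
Suppose it has one. Then $x>0$, so $p>0$ by \eqref{lin}. Hence $\xi>0$ and $|\vartheta|<\pi/2$. We work on $[0,T/2]$ and put $Z=(p,x,p_1,\chi)$.

Apply \eqref{d1} to the feasible paths of Lemma \ref{two}(b) with gain $g$ and initial points $(1,0)$ and $(0,1)$. The Cauchy--Schwarz inequality gives $p_1^2+\chi^2\le MJ_t(z)$. With Lemma \ref{two}(a), we get
\[
\delta|Z|^2\le 2J_t(z)=\xi p_1+\eta p\le r|Z| .
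\]
Thus $r$ and $|Z|$ are comparable. Put $\zeta=(q_1,q)/r$. By It\^o's formula and \eqref{ang},
\[
\dd\vartheta=\mathsf b\,\dd t+\mathsf s\,\dd W,\qquad \delta\le|\mathsf s|\le M,\qquad|\mathsf b|\le M(1+|\zeta|).
\]

The process $N=(p_1,p)/r$ is bounded. Its drift is bounded by $M(1+|\zeta|)$, and its diffusion coefficient differs from $\zeta$ by a bounded process. Apply It\^o's formula to $|N|^2$, localize, and absorb the term linear in $|\zeta|$. This gives $\E[\int_\theta^{T/2}|\zeta|^2\dd t\,|\,\mathcal F_\theta]\le M$ for all stopping times $\theta\le T/2$.

So $-\int(\mathsf b/\mathsf s)\dd W$ is a BMO martingale, and its stochastic exponential is a uniformly integrable martingale \cite[Theorem 2.3]{Ka}. Under the resulting equivalent measure, $\vartheta$ is a continuous martingale with quadratic variation at least $\delta^2T/2$. As a time-changed Brownian motion, it leaves $(-\pi/2,\pi/2)$ with positive probability. This is a contradiction. \hfill$\Box$

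\medskip We now replace (R) by a parabolic equation. For $\Xi=(\xi,\eta)$ and $P=(p_1,-p)$ in $\mathbb R^2$, define $x,\chi$ by \eqref{xi} and set
\[
\mathcal H^g(\Xi,P)=p_1(Ax-S_2p)-\tfrac12S_1p_1^2+\tfrac12Q_1x^2-\chi[(A+g)p+Q_2x].
\]
The minimum $\mathcal H=\min_{|g|\le k}\mathcal H^g$ is attained at $g=k\sgn(\chi p)$. Let $\mathcal I$ be the matrix that exchanges the two coordinates. Consider
\begin{equation}\label{pde}
U_t+\tfrac12\langle D^2U\,\Sigma,\Sigma\rangle+\mathcal H(\Xi,DU)=0,\qquad\Sigma=\tau\,\mathcal I\,DU .
\end{equation}
For $U=r^2f(t,\vartheta)$ this is an equation on the circle $S^1$:
\begin{equation}\label{circ}
f_t+\tfrac12\mathsf s(\vartheta,f,f')^2f''+\mathsf h(\vartheta,f,f')=0,\qquad \mathsf s=\tau(\xi U_\xi-\eta U_\eta)\big|_{r=1}.
\end{equation}
Here $\mathsf s$ and $\mathsf h$ are locally Lipschitz. We call $U=r^2f$ \emph{regular} on $[t_0,t_1]$ if $f\in C^{1+\nu/2,2+\nu}([t_0,t_1]\times S^1)$ for some $\nu\in(0,1)$ and, for some $N$,
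\begin{equation}\label{reg}
|U|+|DU|\le N,\qquad \xi U_\xi-\eta U_\eta\ge1/N,\qquad U_{\eta\eta}\le-1/N\qquad\text{on }\{r=1\}.
\end{equation}
With a regular $U$ we associate the function
\[
V(t,\xi,p)=\max_\eta\,[U(t,\xi,\eta)+\eta p]
\]
and the feedback equation
\begin{equation}\label{fb}
\dd\Xi=\big[\mathcal H^g_P(\Xi,DU)+\tau\,\mathcal I\,D^2U\,\Sigma\big]\dd t+\Sigma\,\dd W ,
\end{equation}
in which
\begin{equation}\label{fb2}
(p_1,-p)=DU,\quad (q_1,-q)=D^2U\,\Sigma,\quad u=-R_1^{-1}B_1p_1,\quad g=k\sgn(\chi p).
\end{equation}

\begin{lemma}\label{ver}
Let $U$ be a regular solution of \eqref{pde} on $[t_0,t_1]$. Along every path,
\begin{equation}\label{sub}
V(t,\xi(t),p(t))+\frac12\int_{t_0}^t(Q_1x^2+R_1u^2)\,\dd s
\end{equation}
is a submartingale. From every initial point, \eqref{fb} has a strong solution. Through \eqref{xi} and \eqref{fb2}, it defines a path on $[t_0,t_1]$ along which \eqref{sub} is a martingale.
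\end{lemma}

\paragraph{Proof.}
Since $U$ is uniformly concave in $\eta$, the equation $p=-U_\eta$ determines $\eta$ from $(t,\xi,p)$. The function $V$ is $C^1$, with $V_t=U_t$ and $(V_\xi,V_p)=(U_\xi,\eta)$. Away from the origin it has a bounded continuous Hessian, given by
\[
\langle D^2V(s,q),(s,q)\rangle=\max_e\big[\langle D^2U(s,e),(s,e)\rangle+2eq\big].
\]
The diffusion coefficient $(-\tau p,q)$ of $(\xi,p)$ vanishes a.e.\ on $\{(\xi,p)=0\}$. So It\^o's formula applies to $V$, by mollification. Put $p_1=U_\xi$, $\chi=\eta+\rho p_1$ and $q^*=-(D^2U\Sigma)_2$. Expand the maximum above around $e=\tau p_1$ and use \eqref{pde}. Away from the origin, the drift of \eqref{sub} becomes
\begin{equation}\label{drift}
\tfrac12R_1\big(u+R_1^{-1}B_1p_1\big)^2+\big(k|\chi p|-g\chi p\big)+\frac{(q-q^*)^2}{2|U_{\eta\eta}|}\ \ge0 .
\end{equation}
At the origin it is $\frac12R_1u^2$. As $DV$ has linear growth, the stochastic integral is a martingale. This proves the first assertion.

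From the origin we take the zero solution of \eqref{fb}. Otherwise, note that its coefficients are positively homogeneous of degree one. So $\vartheta$ obeys a closed scalar equation. Its drift is bounded and Borel, and its diffusion coefficient is bounded, Lipschitz in $\vartheta$ and bounded away from zero. Such an equation has a pathwise unique strong solution by Zvonkin's theorem \cite{Zv}. Then $\log r$ is an It\^o process with bounded coefficients determined by $\vartheta$. This gives a solution $\Xi$ with moments of all orders.

It remains to check \eqref{path}. By Lemma \ref{par}(c), $f'\in W^{1,2}_2$. For a scalar process with bounded coefficients and uniformly nondegenerate diffusion, It\^o's formula holds for $W^{1,2}_2$ functions, and no time is spent in Lebesgue null sets of $(t,\vartheta)$ \cite[Chapter 2, Sections 2 and 10]{Kr}. We may therefore apply it to $P=DU(t,\Xi)$. Differentiating \eqref{pde} gives, a.e.\ and with $g=k\sgn(\chi p)$,
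\[
\partial_tDU+\tfrac12D^3U[\Sigma,\Sigma]+D^2U\big[\tau\,\mathcal I\,D^2U\,\Sigma+\mathcal H^g_P\big]+\mathcal H_\Xi^g=0 .
\]
Hence $\dd P=-\mathcal H^g_\Xi\,\dd t+D^2U\Sigma\,\dd W$. The second component is the equation for $p$ in \eqref{path}. Together with the first component of \eqref{fb}, it gives the equation for $x=\xi-\rho p$. Finally, \eqref{drift} vanishes under \eqref{fb2}. \hfill$\Box$

\begin{theorem}\label{t2}
Assume \emph{(H)} and $D_2\ne0$. For all $T,K>0$ the game has an ACLM solution. More precisely, \eqref{pde} has a solution $U$ on $[0,T)$, regular on compact subintervals, such that the leader's value is
\[
\min_{p\in\mathbb R}V(0,1+\rho p,p).
\]
Let $p_0$ be a minimizer, and start \eqref{fb} at the point corresponding to $(\xi,p)=(1+\rho p_0,p_0)$. Then an ACLM solution is
\begin{align*}
u^*(t,y)&=-R_1^{-1}B_1p_1(t)+K\sgn\big(B_1\chi(t)p(t)\big)\,(y-x(t)),\\
v^*(t)&=-R_2^{-1}\big(B_2p(t)+D_2q(t)\big).
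\end{align*}
\end{theorem}

\paragraph{Proof.}
\emph{Step 1: bounds for a fixed gain.} For $g\in\mathcal G_t$, let $V^{\varepsilon,g}(t,\xi,p)$ be the infimum of $J_t^\varepsilon$ over paths with gain $g$ that start at $(\xi,p)$ and are adapted to the increments of $W$ after $t$. It is the squared distance, in a Hilbert space, from a linear function of $(\xi,p)$ to a subspace. So it is a quadratic form. By Lemma \ref{two},
\begin{equation}\label{qb}
\delta(\xi^2+p^2)\le V^{\varepsilon,g}\le L(\xi^2+p^2),\qquad L=M\min\{\varepsilon^{-1},(T-t)^{-1}\}.
\end{equation}
Consequently
\[
U^{\varepsilon,g}:=\min_p\,[V^{\varepsilon,g}-\eta p]=\tfrac12\tilde a\xi^2-\tilde b\xi\eta-\tfrac12\tilde c\eta^2,\qquad\tilde a,\tilde c>0,
\]
and $\xi U^{\varepsilon,g}_\xi-\eta U^{\varepsilon,g}_\eta=\tilde a\xi^2+\tilde c\eta^2$. The forms obeying \eqref{qb} make up a compact set. So their transforms satisfy \eqref{reg} with a constant $N=N(L)$. A $C^2$ function that is touched from above by such a transform at each point of $\{r=1\}$ satisfies \eqref{reg} with the same $N$.

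\emph{Step 2: the penalized problem.} Fix $\varepsilon$ and put $N=N(M/\varepsilon)$. Let
\[
G_\varepsilon(\xi,p)=\tfrac12\Phi_1x^2+\tfrac1{2\varepsilon}(p-\Phi_2x)^2,\qquad x=\xi-\rho p .
\]
The first two inequalities of \eqref{reg}, with $2N$ in place of $N$, define a compact set of triples $(\vartheta,f,f')$. Modify $\mathsf s^2$ and $\mathsf h$ outside this set so that they are bounded and Lipschitz, with $\inf\mathsf s^2>0$. Lemma \ref{par}(a) gives a solution $U^\varepsilon$ of the modified equation with $U^\varepsilon(T)=\min_p[G_\varepsilon-\eta p]$.

This terminal function satisfies \eqref{reg} with constant $N$. Let $t_0<T$ be the least time such that \eqref{reg} holds on $[t_0,T]$ with constant $2N$. On this interval $U^\varepsilon$ is a regular solution of \eqref{pde}, and $V^\varepsilon(T)=G_\varepsilon$. Lemma \ref{ver} gives, for $t\ge t_0$,
\[
V^\varepsilon(t,\cdot)=\min_{g\in\mathcal G_t}V^{\varepsilon,g}(t,\cdot),\qquad\text{hence}\qquad U^\varepsilon(t,\cdot)=\min_{g\in\mathcal G_t}U^{\varepsilon,g}(t,\cdot).
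\]
By Step 1, \eqref{reg} holds on $[t_0,T]$ with the better constant $N$. Continuity forces $t_0=0$.

\emph{Step 3: removing the penalty.} By these formulas, $V^\varepsilon$ and $U^\varepsilon$ increase as $\varepsilon\downarrow0$. For $t_2<T$, \eqref{reg} holds on $[0,t_2]$ with constant $N(M/(T-t_2))$, which does not depend on $\varepsilon$. By Lemma \ref{par}(b), $U=\lim U^\varepsilon$ is a regular solution on compact subintervals of $[0,T)$. The associated function is $V=\sup_\varepsilon V^\varepsilon\ge\delta(\xi^2+p^2)$. In particular a minimizer $p_0$ exists; call the minimum $V_*$.

Every plan satisfies $J_0=J_0^\varepsilon\ge V^\varepsilon(0,1+\rho p(0),p(0))$ for all $\varepsilon$, by Lemma \ref{ver}. Thus $J_0\ge V_*$.

\emph{Step 4: attainment.} The feedback path is defined on $[0,T)$ and satisfies $x(0)=1$. For $t<T$,
\begin{equation}\label{att}
\E\, V(t,\xi(t),p(t))+\frac12\E\int_0^t(Q_1x^2+R_1u^2)\,\dd s=V_* .
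\end{equation}
So $u\in\mathcal M^2$ and $\sup_{t<T}\E(x^2+p^2)<\infty$. It\^o's formula for $p^2$ then gives $q\in\mathcal M^2$. Hence the path extends continuously to $T$. Use $V\ge V^\varepsilon$ in \eqref{att} and let $t\uparrow T$. Fatou's lemma gives $J_0^\varepsilon\le V_*$ for every $\varepsilon$. Therefore $p(T)=\Phi_2x(T)$ and $J_0\le V_*$. The path is an optimal plan, and Proposition \ref{red} completes the proof. \hfill$\Box$

\subsection{The case of uncontrolled diffusion}

Now let $D_2=0$, so $\tau=\rho=0$. With $X=(x,\chi)$, $P=(p_1,-p)$ and $\zeta=(q_1,-q)$, the equations of $(\mathrm H_g)$ read
\begin{equation}\label{vec}
\dot X=\mathcal A_gX-\mathcal BP,\qquad \dd P=-(\mathcal A_gP+\mathcal QX)\,\dd t+\zeta\,\dd W,
\end{equation}
where
\[
\mathcal A_g=\begin{pmatrix}A&0\\0&A+g\end{pmatrix},\quad
\mathcal B=\begin{pmatrix}S_1&-S_2\\-S_2&0\end{pmatrix},\quad
\mathcal Q=\begin{pmatrix}Q_1&-Q_2\\-Q_2&0\end{pmatrix}.
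\]
For a fixed gain we decouple them by
\[
P=\Pi X,\qquad \Pi=\Pi^g=\begin{pmatrix}a&-b\\-b&-c\end{pmatrix},
\]
that is, $p_1=ax-b\chi$ and $p=bx+c\chi$. Here $(a,b,c)$ solves the BSDE with terminal value $(\Phi_1,\Phi_2,0)$ and drivers
\begin{equation}\label{abc}
\left\{\begin{array}{ll}
a:&2Aa+Q_1-S_1a^2-2S_2ab,\\
b:&(2A+g)b+Q_2-S_2b^2-a(S_1b-S_2c),\\
c:&2(A+g)c+S_1b^2-2S_2bc .
\end{array}\right.
\end{equation}

\begin{lemma}\label{ric}
For every gain, \eqref{abc} has a unique bounded solution. It satisfies $|\Pi^g|\le M$, and $a,b,c>0$ on $[0,T)$. For $s\le t$,
\begin{equation}\label{stab}
|\Pi^g(s)-\Pi^{g'}(s)|\le M\,\E_s\Big[|\Pi^g(t)-\Pi^{g'}(t)|+\int_s^t|g-g'|\Big].
\end{equation}
\end{lemma}

The proof is given in Appendix \ref{appB}. Define $X$ by $X(0)=(1,0)$ and
\begin{equation}\label{fw}
\dot x=(A-S_1a-S_2b)x+(S_1b-S_2c)\chi,\qquad \dot\chi=S_2ax+(A+g-S_2b)\chi .
\end{equation}
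Then $X$ is bounded and never zero, and $(X,\Pi X)$ solves $(\mathrm H_g)$ by It\^o's formula. Call the resulting plan $z^g$. By \eqref{d2}, it is the unique best plan with gain $g$, and $(\mathrm H_g)$ has no other solution. Its cost is $a(0)/2$. From \eqref{fw} and $p=bx+c\chi$ we also see that
\begin{equation}\label{pos}
x>0\text{ on }[0,t]\quad\Longrightarrow\quad\chi>0\text{ and }p>0\text{ on }(0,t].
\end{equation}
For the constant gain $g\equiv k$ the solution is deterministic, and $Z=(p,x,p_1,\chi)$ satisfies
\begin{equation}\label{ode}
\dot Z=\mathcal N_kZ,\qquad
\mathcal N_k=\begin{pmatrix}-(A+k)&-Q_2&0&0\\-S_2&A&-S_1&0\\0&-Q_1&-A&Q_2\\0&0&S_2&A+k\end{pmatrix}.
\end{equation}

\begin{theorem}\label{t3}
Assume \emph{(H)} and $D_2=0$.
\begin{description}
\item[(i)] \emph{(R)} has at most one solution. It has one if and only if the state $x^k$ of $z^k$ is positive on $[0,T]$.
\item[(ii)] If $k\Phi_2\le Q_2$ and $2k(A+k)\le S_2Q_2$, then \emph{(R)} is solvable for every $T$, and $z^k$ gives the unique ACLM solution.
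\item[(iii)] If $2k(A+k)>S_2Q_2$, then \emph{(R)} has no solution for all sufficiently large $T$.
\end{description}
\end{theorem}

\paragraph{Proof.}
(i) By \eqref{pos}, a solution of (R) has $g\equiv k$, so it comes from $z^k$. Conversely, if $x^k>0$, then \eqref{pos} gives $k=k\sgn(\chi^kp^k)$ for $t>0$.

(ii) Fix any gain $g$ and put $y_1=S_1b-S_2c$ and $y_2=Q_2/k-b$. By \eqref{abc}, their drivers are
\begin{align*}
y_1:\quad&(2A+2g-S_1a-2S_2b)\,y_1+S_1k\,y_2+S_1(k-g)b,\\
y_2:\quad&a\,y_1+\Big(2A+k-S_2b-\frac{S_2Q_2}k\Big)y_2+(k-g)b+\frac{Q_2}{k^2}\big[S_2Q_2-2k(A+k)\big].
\end{align*}
The off-diagonal coefficients, the source terms and the terminal values are nonnegative. So $y_1\ge0$ by \eqref{lin}. The off-diagonal coefficients of \eqref{fw} are then nonnegative, which gives $x^g>0$. Hence $\chi^g,p^g>0$ on $(0,T]$, for \emph{every} gain. In particular (R) is solvable. By \eqref{d2},
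\[
J_0(z^g)-J_0(z^k)\ge\E\int_0^T(k-g)\chi^kp^g\,\dd t ,
\]
and the right side is positive unless $g\equiv k$.

(iii) Suppose (R) is solvable on horizons $T_n\to\infty$. Scale the corresponding solutions of \eqref{ode} to have unit initial vectors, and pass to a subsequence. We obtain a nonzero solution on $[0,\infty)$ with $p,x,\chi\ge0$.

The matrix $\mathcal N_k$ is tridiagonal, and its opposite off-diagonal entries have positive products. So its eigenvalues are real and simple, and each eigenvector has nonzero first and last entries. The dominant term of our solution is therefore $e^{-\lambda t}(p,x,p_1,\chi)$, where the vector is an eigenvector with $p,\chi>0$ and $x\ge0$. The first row gives $Q_2x=(\lambda-A-k)p$, so $\lambda\ge A+k>0$. The last two rows give
\[
S_2Q_1x=\big[S_2Q_2-(\lambda-A)(\lambda+A+k)\big]\chi\le\big[S_2Q_2-2k(A+k)\big]\chi<0,
\]
a contradiction. \hfill$\Box$

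\begin{remark}
The threshold does not involve the leader's weights. If $A=C=D_2=0$ and all other coefficients equal one, \emph{(R)} is solvable on every horizon if and only if $K\le1/\sqrt2$. The form stated in the Introduction follows from \eqref{norm}.
\end{remark}

\begin{theorem}\label{t4}
Assume \emph{(H)} and $D_2=0$.
\begin{description}
\item[(i)] For all $T,K>0$, no plan other than $z^k$ can be optimal.
\item[(ii)] For every $T>0$ there is $K_0$ such that, for all $K\ge K_0$, the game has no ACLM solution and \emph{(R)} has no solution.
\end{description}
\end{theorem}

We need two necessary conditions. The first is the maximum principle of \cite{BCS}. The second compares the gain with a switch to another gain on an event of small probability.

\begin{lemma}\label{nec}
Suppose that $z^g$ is an optimal plan. Then
\begin{description}
\item[(a)] $g\chi p=k|\chi p|$ a.e.;
\item[(b)] for every $t\in(0,T)$ and every gain $\tilde g$,
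\[
\langle\Pi^g(t)X(t),X(t)\rangle\le\langle\Pi^{\tilde g}(t)X(t),X(t)\rangle\quad\text{a.s.}
\]
\end{description}
\end{lemma}

\paragraph{Proof.}
(a) Put $g'=g+\varepsilon(\tilde g-g)$. By \eqref{stab} and \eqref{fw}, the processes $x,u,p$ of $z^{g'}$ and $z^g$ differ uniformly by $O(\varepsilon)$. So \eqref{d2} gives $\E\int_0^T(g-\tilde g)\chi p\,\dd t\ge0$. Take $\tilde g=k\sgn(\chi p)$.

(b) Let $Y$ be the right side minus the left side. For $0<h<t$, choose an event $F$ of probability $\varepsilon$ determined by $W(t)-W(t-h)$. Put $E=F\cap\{Y<0\}$. Let $g'=\tilde g$ on $(t,T]\times E$ and $g'=g$ elsewhere, and mark the processes of $z^{g'}$ by primes.

By \eqref{stab}, $\Pi'(t)-\Pi(t)=1_E(\Pi^{\tilde g}(t)-\Pi(t))$, and $|\Pi'(s)-\Pi(s)|\le M\varepsilon$ for $s\le t-h$. Hence $|X'(t)-X(t)|\le M(\varepsilon+h)$. On $[0,t]$ both solutions obey \eqref{vec} with the same symmetric matrices. So $\langle P',X\rangle-\langle P,X'\rangle$ is a martingale there, and optimality gives
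\[
0\le a'(0)-a(0)=\E\big\langle(\Pi'(t)-\Pi(t))X'(t),X(t)\big\rangle\le-\E[1_FY^-]+M\varepsilon(\varepsilon+h).
\]
As $h\downarrow0$ we have $\E_{t-h}Y^-\to Y^-$ in $L^1$, so $\E[1_FY^-]\to\varepsilon\,\E Y^-$. Thus $\E Y^-\le M\varepsilon$ for every $\varepsilon$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{t4}(i).}
Let $z^g$ be optimal and put $\theta=T\wedge\inf\{t>0:\chi(t)p(t)\le0\}$. By \eqref{pos}, $\theta>0$ and $\chi,p>0$ on $(0,\theta)$. By Lemma \ref{nec}(a), $g=k$ there. It suffices to prove that $\theta=T$.

\emph{Step 1: a deterministic constraint.} For $\tilde g\in\mathcal G_t$ the matrix $\Pi^{\tilde g}(t)$ is deterministic. Let $\mathcal K_t$ be the closure of the set of these matrices. Conditioning on $W|_{[0,t]}$ turns $g$ into an element of $\mathcal G_t$, so $\Pi^g(t)\in\mathcal K_t$ a.s. Apply Lemma \ref{nec}(b) to a countable dense family. We find that, a.s., $\Pi^g(t)$ minimizes $\Pi\mapsto\langle\Pi X(t),X(t)\rangle$ over $\mathcal K_t$.

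Let $(X,\Pi)$ and $(X',\Pi')$ be two pairs with this minimizing property and $|X|,|X'|\le M$. Put $P=\Pi X$, $P'=\Pi'X'$, $\Delta X=X'-X$ and $\Delta P=P'-P$. Then
\begin{equation}\label{mono}
|\langle P',X'\rangle-\langle P,X\rangle|\le M|\Delta X|,\qquad\langle\Delta P,\Delta X\rangle\le M|\Delta X|^2 .
\end{equation}
The first inequality holds because the minimum is locally Lipschitz in $X$. For the second, add the two minimality inequalities to get $2\langle\Delta P,\Delta X\rangle\le\langle(\Pi+\Pi')\Delta X,\Delta X\rangle$.

\emph{Step 2: splitting the noise.} We claim that
\begin{equation}\label{zz}
\langle\zeta,X\rangle=0,\qquad\langle\mathcal B\zeta,\zeta\rangle=0\qquad\text{a.e. on }(0,\theta).
\end{equation}
Almost every $s\in(0,T)$ satisfies $h^{-1}\int_s^{s+h}\E|\zeta(t)-\zeta(s)|^2\dd t\to0$ as $h\downarrow0$. Fix such an $s$. On a product space, let $W'$ be a Brownian motion that equals $W$ up to $s$ and has increments independent of $W$ afterwards. Our processes are adapted functionals of $W$; let primes now denote the same functionals of $W'$. Since $\mathcal K_{s+h}$ is deterministic, \eqref{mono} holds a.s.\ at time $s+h$. Put
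\[
N_1=h^{-1/2}(W'-W)(s+h),\qquad N_2=h^{-3/2}\int_s^{s+h}(W'-W)\,\dd t .
\]
The pair $(N_1,N_2)$ is independent of $\mathcal F_s$. Its law is nondegenerate Gaussian and does not depend on $h$.

By \eqref{vec}, $|\Delta X|\le Mh$ on $[s,s+h]$. Also $\Delta P-\zeta(s)(W'-W)$ has $L^2$ norm $o(h^{1/2})$, uniformly on this interval. The first inequality of \eqref{mono}, divided by $h^{1/2}$, shows that $\langle\zeta(s),X(s)\rangle N_1\to0$ in probability. Hence $\langle\zeta(s),X(s)\rangle=0$.

The events $\{\theta\wedge\theta'>s+h\}$ increase to $\{\theta>s\}$, and on them both gains equal $k$ up to $s+h$. So on $\{\theta>s\}$, in probability,
\[
\Delta X(s+h)=-h^{3/2}\mathcal B\zeta(s)N_2+o(h^{3/2}).
\]
The second inequality of \eqref{mono}, divided by $h^2$, gives $-\langle\mathcal B\zeta(s),\zeta(s)\rangle N_1N_2\le o(1)$. The product $N_1N_2$ takes both signs with positive probability. This proves \eqref{zz}.

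\emph{Step 3: the martingale parts vanish.} The identities \eqref{zz} say that $xq_1=\chi q$ and $q_1(S_1q_1+2S_2q)=0$. Put
\[
\ell=S_1\chi+2S_2x,\qquad n=kS_1\chi-S_2(S_1p_1+2S_2p).
\]
Since $\chi>0$, we get $\ell q_1=0$ and $S_1q_1+2S_2q=0$ a.e.\ on $(0,\theta)$. So $n$ has no martingale part on $[0,\theta]$. A direct computation from \eqref{vec} gives
\[
\dot\ell=A\ell+n,\qquad\dot n=-(A+k)n+\big(\tfrac12S_1Q_1+S_2Q_2\big)\ell+\Theta S_1\chi,
\]
where $\Theta=2k(A+k)-\frac12S_1Q_1-2S_2Q_2$. In particular $\ell$ is $C^2$.

Suppose the zeros of $\ell$ accumulate at a point of $(0,\theta)$. There $\ell=\dot\ell=\ddot\ell=0$, so $n=\dot n=0$ and $\Theta=0$. Then $(\ell,n)$ solves a homogeneous linear equation and vanishes identically. This contradicts $\ell(0)=2S_2$. Hence $\ell\neq0$ a.e., and $q_1=q=0$ a.e.\ on $(0,\theta)$.

\emph{Step 4.} Thus \eqref{ode} holds on $[0,\theta]$. Suppose $\theta<T$. If $\chi(\theta)=0$, then $X(\theta)\ne0$ and $p=bx\ge0$ give $x(\theta)>0$. So $\dot\chi(\theta)=S_2ax>0$. If $p(\theta)=0<\chi(\theta)$, then $x(\theta)=-c\chi/b<0$, so $\dot p(\theta)=-Q_2x>0$. Both cases contradict positivity on $(0,\theta)$. Therefore $\theta=T$. \hfill$\Box$

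\paragraph{Proof of Theorem \ref{t4}(ii).}
We show that for large $k$ the plan $z^k$ violates Lemma \ref{nec}(b) at $t=T/2$ with $\tilde g\equiv0$, and that $x^k$ is not everywhere positive. It suffices to prove this along a subsequence of any sequence $k\to\infty$. In this proof constants do not depend on $k$.

We have $k^{-1}\mathcal N_k=\operatorname{diag}(-1,0,0,1)+O(1/k)$. So for large $k$, the matrix $\mathcal N_k$ has real eigenvalues $\lambda_\pm=\pm k+O(1)$, with unit eigenvectors $e_-\to(1,0,0,0)$ and $e_+\to(0,0,0,1)$. It also has a complementary invariant plane $E_k$. The first and last entries of any $Y\in E_k$ are $O(|Y|/k)$. Consequently $\mathcal N_k$ is bounded on $E_k$, uniformly in $k$. Write
\[
Z(t)=j_-e^{\lambda_-t}e_-+j_+e^{-\lambda_+(T-t)}e_++Y(t),\qquad Y(t)\in E_k .
\]
The last three rows of $\mathcal N_ke_-=\lambda_-e_-$ express all entries of $e_-$ as $O(k^3)$ multiples of its last entry. That entry therefore has modulus at least $\delta k^{-3}$. The condition $\chi(0)=0$ gives
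\[
|j_-|\le Mk^3\big(|j_+|+|Y(0)|\big).
\]
Multiply $Z$ by a positive number so that $|j_+|+|Y(0)|=1$. The first term of $Z$ is then exponentially small in $k$ on $[T/2,T]$.

Along a subsequence, $j_+\to j$ and $Y\to(0,\bar x,\bar p_1,0)$ uniformly, where
\[
\dot{\bar x}=A\bar x-S_1\bar p_1,\qquad\dot{\bar p}_1=-Q_1\bar x-A\bar p_1 .
\]
The terminal conditions pass to the limit as $0=\Phi_2\bar x(T)$ and $\bar p_1(T)=-\Phi_2j$. By the normalization, $(\bar x,\bar p_1)\not\equiv0$. So $\bar x$ is a nonzero multiple of $\sinh\kappa(T-t)$, where $\kappa=\sqrt{A^2+S_1Q_1}$. The ratio
\[
\bar a=\bar p_1/\bar x=S_1^{-1}\big(A+\kappa\coth\kappa(T-t)\big)
\]
solves $-\dot{\bar a}=2A\bar a+Q_1-S_1\bar a^2$ and tends to $+\infty$ at $T$.

The matrix $\Pi^0$ of the zero gain is deterministic and does not depend on $k$. By \eqref{abc}, its bounded entry $a^0$ satisfies $-\dot a^0\le2Aa^0+Q_1-S_1(a^0)^2$. Hence $a^0<\bar a$ on $[0,T)$. At $t=T/2$,
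\[
\langle\Pi^kX,X\rangle=xp_1-\chi p\longrightarrow\bar a\,\bar x^2,\qquad\langle\Pi^0X,X\rangle\longrightarrow a^0\bar x^2<\bar a\,\bar x^2 .
\]
So $z^k$ is not optimal for large $k$. By part (i) and Proposition \ref{red}, there is no ACLM solution.

Finally, $\dot Y\in E_k$ is bounded, so its first entry tends to zero. The first row of \eqref{ode} gives $k\,p(T/2)\to-Q_2\bar x(T/2)$. Thus $xp<0$ at $T/2$ for large $k$. By \eqref{pos} and Theorem \ref{t3}(i), (R) has no solution. \hfill$\Box$

\begin{remark}
The proof has a simple reading. To sustain a strong threat, the leader must bring the state almost exactly to zero at time $T$. She saves part of this cost by dropping the threat on a random event. Every plan is then strictly improved by another, although the gains range over a bounded closed convex set.
\end{remark}

\section{Conclusions and remarks}\label{s4}

Under (H), the follower's diffusion coefficient decides whether the ACLM game is solvable for all $K$: on any given horizon, this holds if and only if $D_2\ne0$. The Riccati system of \cite{BCS,ZZ} can be solvable only in the opposite case $D_2=0$, and its solution then comes from the linear equation \eqref{ode}.

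Several questions are not settled here. (i) We do not treat a leader whose control enters the diffusion, that is, $D_1\ne0$ in \cite{ZZ}. The gain then multiplies the noise in the equation for $\chi$, and \eqref{ang} fails. (ii) For $D_2=0$, we have not located the exact boundary of existence for the game between the regimes of Theorems \ref{t3}(ii) and \ref{t4}(ii). (iii) Theorem \ref{t2} does not assert uniqueness. (iv) Random coefficients, higher dimensions and constraints on the control values remain open.

\appendix

\section{A parabolic equation on the circle}

\begin{lemma}\label{par}
Let $\mathsf a,\mathsf h:S^1\times\mathbb R^2\to\mathbb R$ be bounded and Lipschitz, with $\inf\mathsf a>0$. Consider solutions of
\[
f_t+\mathsf a(\vartheta,f,f')f''+\mathsf h(\vartheta,f,f')=0
\]
that belong to $C^{1+\nu/2,2+\nu}$ for some $\nu\in(0,1)$.
\begin{description}
\item[(a)] For every smooth terminal function there is a solution on $[0,T]$.
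\item[(b)] Let $t_1<t_2$. A family of solutions on $[0,t_2]$ with $|f|+|f'|$ uniformly bounded is bounded in $C^{1+\nu/2,2+\nu}([0,t_1]\times S^1)$ for some $\nu$.
\item[(c)] Every solution has $f'\in W^{1,2}_2$, that is, $\partial_tf'$ and $f'''$ belong to $L^2$.
\end{description}
\end{lemma}

\paragraph{Proof.}
Let $f$ solve a linear equation $f_t+\mathsf a(t,\vartheta)f''+\mathsf h(t,\vartheta)=0$. Then $\phi=f'$ is a weak solution of
\begin{equation}\label{div}
\phi_t+(\mathsf a\phi'+\mathsf h)'=0 .
\end{equation}
The De Giorgi--Nash estimates \cite[Chapter III, Sections 7 and 10]{LSU} bound an interior H\"older norm of $\phi$ in terms of $\sup|\phi|$, $\inf\mathsf a$, $\sup\mathsf a$ and $\sup|\mathsf h|$. For smooth terminal data, they bound $\phi$ and its H\"older norm up to the terminal time in terms of these data and the same bounds on $\mathsf a,\mathsf h$. The energy inequality for \eqref{div} bounds $f''$, hence $f_t$, in $L^2$. So the mean of $f$ over $S^1$ is H\"older continuous in $t$. Thus $f$ and $f'$ obey a parabolic H\"older bound that does not depend on the continuity of the coefficients.

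Part (b) now follows from the interior Schauder estimates \cite[Chapter IV]{LSU}. For (a), consider the functions $\varphi$ such that $\varphi$ and $\varphi'$ obey the global H\"older bound. They form a convex set, compact in the norm $\sup(|\varphi|+|\varphi'|)$. Map $\varphi$ to the solution of the linear equation with coefficients frozen at $(\varphi,\varphi')$. By Schauder theory this solution exists, is unique, and is bounded in $C^{1+\nu/2,2+\nu}$. The map is therefore continuous, and it preserves the set. Schauder's fixed point theorem gives (a).

For (c), the coefficients in \eqref{div} are Lipschitz in $\vartheta$ along a solution, and $\phi'$ is bounded. The energy inequality for difference quotients in $\vartheta$ gives $\phi''\in L^2$. Then \eqref{div} gives $\phi_t\in L^2$. \hfill$\Box$

\section{The proof of Lemma \ref{ric}}\label{appB}

\paragraph{Proof.}
The drivers in \eqref{abc} are locally Lipschitz and do not contain the martingale integrands. By truncation, a bounded solution exists on an interval whose length depends only on a bound for the terminal value. It therefore suffices to prove a uniform estimate for a bounded solution on $[t_0,T]$.

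Regard each equation as linear in its own unknown and use \eqref{lin}. The source terms are $Q_1$ for $a$, $S_1b^2$ for $c$, and $Q_2+S_2ac$ for $b$. We obtain in turn $a>0$, $c\ge0$, $b>0$, and $c>0$ before $T$. Dropping the negative terms in the driver of $a$ gives $a\le a_*$ for a constant $a_*$.

Let $c_*(t)$ be the essential supremum of $c$ on $[t,T]\times\Omega$. Put $m=\sqrt{a_*c_*(t)}$ and $L=2|A|+k$. On $[t,T]$ the driver of $b$ is at most
\[
Lb+Q_2+S_2(m^2-b^2)=[L-S_2(b+m)](b-m)+Lm+Q_2 .
\]
Formula \eqref{lin} for $b-m$ gives $b^2\le M(1+c_*(t))$ on $[t,T]$. The equation for $c$ then gives
\[
c_*(t)\le M\int_t^T(1+c_*(s))\,\dd s .
\]
By Gronwall's inequality, $c$ and $b$ are bounded independently of $t_0$ and $g$. So the solution exists on $[0,T]$.

The difference of two bounded solutions solves a linear BSDE with bounded coefficients and a source bounded by $M|g-g'|$. Formula \eqref{lin} gives \eqref{stab}, and hence uniqueness. \hfill$\Box$

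\begin{thebibliography}{99}

\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, Team-optimal closed-loop Stackelberg strategies in hierarchical control problems, \emph{Automatica} 16 (1980), 409--414.

\bibitem{BCS} A. Bensoussan, S. Chen and S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, \emph{SIAM J. Control Optim.} 53 (2015), 1956--1981; arXiv:1210.3124.

\bibitem{CZ} J. Cvitani\'c and J. Zhang, \emph{Contract Theory in Continuous-Time Models}, Springer, 2013.

\bibitem{HHHP} C. Hern\'andez, N. Hern\'andez Santib\'a\~nez, E. Hubert and D. Possama\"{\i}, Closed-loop equilibria for Stackelberg games: a story about stochastic targets, arXiv:2406.19607.

\bibitem{JTA} M. Jungers, E. Tr\'elat and H. Abou-Kandil, Min-max and min-min Stackelberg strategies with closed-loop information structure, \emph{J. Dyn. Control Syst.} 17 (2011), 387--425.

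\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{KP} D. Kr\v{s}ek and D. Possama\"{\i}, Randomisation with moral hazard: a path to existence of optimal contracts, arXiv:2311.13278.

\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317.

\bibitem{MM} A. Marcet and R. Marimon, Recursive contracts, \emph{Econometrica} 87 (2019), 1589--1631.

\bibitem{PC} G. P. Papavassilopoulos and J. B. Cruz, Jr., Nonclassical control problems and Stackelberg games, \emph{IEEE Trans. Automat. Control} 24 (1979), 155--166.

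\bibitem{PSM} N. Pavoni, C. Sleet and M. Messner, The dual approach to recursive optimization: theory and examples, \emph{Econometrica} 86 (2018), 133--172.

\bibitem{S} H. von Stackelberg, \emph{Marktform und Gleichgewicht}, Springer, 1934.

\bibitem{Y} J. Yong, A leader-follower stochastic linear quadratic differential game, \emph{SIAM J. Control Optim.} 41 (2002), 1015--1041.

\bibitem{ZZ} L. Zhang and W. Zhang, Global solutions of stochastic Stackelberg differential games under convex control constraint, arXiv:2107.09315.

\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.

\end{thebibliography}

\end{document}
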